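# The Exact Rate of Fictitious Play in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies *generalized fictitious play*, also known as the Frank–Wolfe method for variational inequalities: compute a best response to the current point, then average it in. Hammond conjectured in 1984 that this method solves strongly monotone problems over polytopes. Convergence has recently been proved, but to our knowledge no rate was known without further assumptions. We determine the rate. For a $\mu$-strongly monotone, $L$-Lipschitz operator on any compact convex set, and under any tiebreaking rule, the gap and the squared distance to the solution are $O(T^{-\alpha})$, where
$$\alpha=\frac2\pi\arcsin\frac\mu L .$$
The constant does not depend on the dimension. The exponent is optimal, even among methods that may respond to arbitrary mixtures of past responses. For operators that are only monotone, the optimal dimension-free rate is $\Theta(1/\log T)$. On each fixed polytope, if the operator is strongly monotone and differentiable at the solution, the distance to the solution is $O(1/T)$, with no nondegeneracy assumption. The main proof takes a fractional time derivative of an energy function and matches its order to the angle of the operator.

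## 1 Introduction

In many large games, a best response is far cheaper to compute than a projection onto the strategy set. Examples include routing games, saddle-point problems over combinatorial polytopes, and self-play with a planning oracle. The simplest algorithm that uses only best responses is the fictitious play of Brown (1951). For a game with strategy set $\mathcal X$ and gradient operator $F$, it takes the form
$$v_t\in\arg\min_{v\in\mathcal X}\langle F(x_t),v\rangle,\qquad x_{t+1}=\frac{v_0+\dots+v_t}{t+1}.$$
When $F$ is the gradient of a smooth convex function, this is the Frank–Wolfe method, and a one-step descent argument gives a dimension-free rate (Jaggi, 2013). In a game there is usually no potential to descend.

Hammond (1984) conjectured that the iteration nevertheless converges whenever $F$ is strongly monotone and $\mathcal X$ is a polytope. Gidel, Jebara and Lacoste-Julien (2017) brought the conjecture to machine learning. They proved rates for saddle-point problems in which strong convexity dominates the coupling between the players, and for strongly convex sets on which the gradient stays away from zero. A recent preprint of Hough proves the conjecture itself by passing to a continuous-time limit. That argument is asymptotic, and it leaves the quantitative question open: *How fast does fictitious play converge in a strongly monotone game? Is there a polynomial rate that is independent of the dimension, however strong the coupling?*

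### 1.1 Our Contributions

We show that such a rate exists and identify its exponent. The condition number enters the exponent, and not only the constant.

**Informal Theorem** (see Theorems 3.1 and 3.2). *For $\mu$-strongly monotone, $L$-Lipschitz operators on compact convex sets, the worst-case gap of fictitious play after $T$ rounds is $\Theta(T^{-\alpha})$ with $\alpha=\frac2\pi\arcsin(\mu/L)$. No choice of stepsizes or tiebreaking rule improves the exponent.*

The lower bound also covers line search, away steps and fully corrective steps. Plain averaging therefore has the best exponent in this whole family.

The exponent vanishes as $\mu\to0$, but a dimension-free rate survives.

**Informal Theorem** (see Theorem 3.3). *For monotone Lipschitz operators on compact convex sets, the worst-case gap of fictitious play is $\Theta(1/\log T)$.*

The hard instances are simplices whose dimension grows with $T$. In Hammond's setting the polytope is fixed, and convergence is eventually much faster.

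**Informal Theorem** (see Theorem 3.4). *On every polytope, for every strongly monotone Lipschitz operator that is differentiable at the solution $x^*$, fictitious play satisfies $\|x_T-x^*\|=O(1/T)$.*

Table 1 summarizes these results.

| Setting | Measure | Previous general guarantee | This paper |
|---|---|---|---|
| Monotone, any compact convex set | gap | $o(1)$ | $\Theta(1/\log T)$ |
| Strongly monotone, any compact convex set | gap, squared distance | $o(1)$ | $\Theta(T^{-\frac2\pi\arcsin(\mu/L)})$ |
| Strongly monotone and differentiable, fixed polytope | distance | $o(1)$ | $\Theta(1/T)$ |

*Table 1: Worst-case rates of generalized fictitious play. In the first two rows the constants depend only on $\mu$, $L$ and the diameter. In the last row they depend on the instance.*

### 1.2 Other Related Work

**Fictitious play.** Robinson (1951) proved convergence in zero-sum matrix games. The exponent obtained from her argument deteriorates with the dimension (Shapiro, 1958). For lower bounds, see Daskalakis and Pan (2014) and Abernethy, Lazarsfeld and Wibisono (2026). Continuous-time best-response dynamics converge in convex–concave games (Hofbauer and Sorin, 2006, who also deduce asymptotic convergence in discrete time) and in monotone population games (Hofbauer and Sandholm, 2009).

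Abernethy, Lai and Wibisono (2021) use the support function of the strategy set as an energy. Lazarsfeld, Piliouras, Sim and Skoulakis (2025) obtain a $1/T$ rate for an optimistic variant in $2\times2$ games by showing that this energy cannot grow once it exceeds a threshold. We use the same energy, and our proof of Theorem 3.4 includes a threshold argument of this kind.

**Projection-free methods.** Polynomial rates are known for modified algorithms. These dualize the problem (Juditsky and Nemirovski, 2016), regularize the best response (Chen and Mazumdar, 2024), or use other single-loop designs (Giang-Tran, Shafiee and Ho-Nguyen, 2026). Our lower bound does not apply to methods that query the oracle at directions other than values of $F$.

For minimization over polytopes, open-loop Frank–Wolfe attains $O(1/T^2)$ under strong convexity and strict complementarity (Bach, 2021; Wirth, Kerdreux and Pokutta, 2023). Theorem 3.4 needs neither a potential nor strict complementarity.

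**Techniques.** Combining monotonicity inequalities across time lags and checking positivity in the frequency domain goes back to Zames and Falb (1968). Lessard, Recht and Packard (2016) applied this idea to first-order methods. Our angle estimate is a sector condition of the kind used for nonsymmetric Dirichlet forms (Ma and Röckner, 1992). Lemma D.1 is a nonsymmetric relative of the perceptron cycling theorem (Block and Levin, 1970). Its first step follows the pattern of oscillation inequalities for reflected paths (Williams, 1998).

## 2 Preliminaries

Norms are Euclidean and logarithms are natural. Throughout, $\mathcal X\subset\mathbb R^d$ is a nonempty compact convex set of diameter at most $D$.

### 2.1 Monotone Games and Variational Inequalities

Let $0\le\mu<L$. We call $F:\mathcal X\to\mathbb R^d$ a *$(\mu,L)$-operator* if, for all $x,x'\in\mathcal X$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$
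A *solution* is a point $x^*\in\mathcal X$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. A solution exists, and it is unique if $\mu>0$. If $F$ stacks the players' gradients in a game with convex losses, the solutions are the Nash equilibria.

**Gap functions.** We measure error by the standard gap
$$\mathrm{Gap}(x)=\max_{p\in\mathcal X}\,\langle F(p),x-p\rangle .$$
In a zero-sum game with payoff $f$ on $\mathcal X=\mathcal X_1\times\mathcal X_2$, we have $F=(\nabla_1f,-\nabla_2f)$. The duality gap is $\mathrm{DG}(x)=\max_{p\in\mathcal X}\{f(x^{1},p^{2})-f(p^{1},x^{2})\}$, where superscripts denote the two blocks. The two gaps coincide when $f$ is bilinear. The following bound is proved in Appendix A.

**Proposition 2.1.** *If $\mu>0$, then $\mathrm{Gap}(x)$, and in a zero-sum game also $\mathrm{DG}(x)$, is at most*
$$\langle F(x^*),x-x^*\rangle+\frac{L^2}{\mu}\|x-x^*\|^2 .$$

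### 2.2 Generalized Fictitious Play

Fix $x_0\in\mathcal X$ and stepsizes $\gamma_0=1$ and $\gamma_t\in(0,1)$ for $t\ge1$. Generalized fictitious play is
$$v_t\in\arg\min_{v\in\mathcal X}\langle F(x_t),v\rangle,\qquad x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t. \tag{GFP}$$
Hammond's method has $\gamma_t=1/(t+1)$. The usual Frank–Wolfe choice is $\gamma_t=2/(t+2)$.

**Remark 2.2 (Tiebreaking).** Any minimizer may be chosen as $v_t$. The choice may depend on the entire history, and it need not be an extreme point.

**Cumulative weights.** Set $A_0=0$, $A_1=1$ and $A_{t+1}=A_t/(1-\gamma_t)$ for $t\ge1$. Let $a_t=A_{t+1}-A_t$. Then
$$A_Tx_T=\sum_{t<T}a_tv_t\qquad(T\ge1). \tag{1}$$
For Hammond's stepsizes, $a_t=1$. For $\gamma_t=2/(t+2)$, $a_t=t+1$.

Our lower bounds hold for a larger class of methods.

**Definition 2.3.** A *best-response method* starts from a given $x_0$. In each round $t\ge0$, it chooses an output $x_t$ and a query $q_t$ in $\mathrm{conv}\{x_0,v_0,\dots,v_{t-1}\}$, and it receives some $v_t\in\arg\min_{v\in\mathcal X}\langle F(q_t),v\rangle$. Its choices may use full knowledge of $F$.

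## 3 Convergence Rates for Generalized Fictitious Play

Our main result holds for every sequence of stepsizes.

**Theorem 3.1.** *Let $F$ be a $(\mu,L)$-operator with $\mu>0$, and let $\alpha=\frac2\pi\arcsin(\mu/L)$. For every $T\ge1$ and $p\in\mathcal X$, the iterates of (GFP) satisfy*
$$\langle F(p),x_T-p\rangle+\frac{\mu}{4\pi}\|x_T-p\|^2\le 3LD^2\sum_{t<T}\frac{a_t}{A_T}\gamma_t^{\alpha}. \tag{2}$$
*In particular, for $\gamma_t=1/(t+1)$,*
$$\mathrm{Gap}(x_T)\le\frac{3LD^2}{1-\alpha}\,T^{-\alpha},\qquad \|x_T-x^*\|^2\le\frac{12\pi LD^2}{\mu(1-\alpha)}\,T^{-\alpha}.$$
*For $\gamma_t=2/(t+2)$, the same bounds hold with $1/(1-\alpha)$ replaced by $4$.*

Taking $p=x^*$ in (2) and using Proposition 2.1 shows that the duality gap of a zero-sum game is also $O(T^{-\alpha})$ for these two schedules. The exponent cannot be improved.

**Theorem 3.2.** *Let $0<\mu<L$ and $T\ge1$, and let $\alpha$ be as above. There exist a simplex $\mathcal X\subset\mathbb R^{2T+2}$ of diameter at most $\sqrt2$, a linear $(\mu,L)$-operator, and a starting point with the following property. Every best-response method, under every tiebreaking rule, satisfies*
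$$\|x_t-x^*\|^2\ge\frac{1-\alpha}{4}\,t^{-\alpha},\qquad \mathrm{Gap}(x_t)\ge\frac{\mu(1-\alpha)}{16}\,t^{-\alpha}\qquad(1\le t\le T).$$

The same two arguments settle the monotone case.

**Theorem 3.3.** *Let $F$ be a $(0,L)$-operator and let $\gamma_t=1/(t+1)$. Then*
$$\mathrm{Gap}(x_T)\le \frac{17LD^2}{\log(T+1)}\qquad(T\ge1).$$
*Conversely, for each $T\ge8$ there is an instance on which every best-response method has $\mathrm{Gap}(x_T)\ge LD^2/(200\log T)$.*

Finally, we fix the polytope and let $T$ grow.

**Theorem 3.4.** *Let $\mathcal X$ be a polytope, and let $F$ be a $(\mu,L)$-operator with $\mu>0$ that is differentiable at $x^*$. Let $\gamma_t=\ell/(t+\ell)$ with $\ell\ge1$. Then*
$$\|x_T-x^*\|=O(1/T),\qquad \mathrm{Gap}(x_T)=O\big(T^{-\min\{\ell,2\}}\big).$$
*In a zero-sum game, the second bound also holds for $\mathrm{DG}(x_T)$.*

The distance bound is tight whenever $x^*$ is not a vertex and the oracle returns vertices. In that case $\|x_{t+1}-x_t\|=\gamma_t\|v_t-x_t\|=\Omega(1/t)$, so the distance to $x^*$ cannot be $o(1/t)$.

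The main text develops the proof of Theorem 3.1. Appendices B–D prove its lemmas and the other three theorems.

### 3.1 Intuition and Overview of Proof Techniques for Theorem 3.1

**Energy and best responses.** Translate the comparator $p$ to the origin, and consider the nonnegative energy $\psi=\max_{w\in\mathcal X}\langle-F(x),w\rangle$. In the continuous-time dynamics $x'=v-x$, monotonicity controls the growth of $\psi$. This argument does not discretize. The energy is nonsmooth and $v_{t+1}$ may be far from $v_t$, so the error in one step is as large as the step itself.

**Comparing across all lags.** A best response gives more information than a derivative. For every earlier time $s$, it gives
$$\psi_t-\psi_s\le-\langle F(x_t)-F(x_s),v_t\rangle .$$
We average these inequalities with power-law weights, which amounts to taking a derivative of order $1-\alpha$. The discretization error per unit time then falls from a constant to $O(\gamma_t^\alpha)$.

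**The angle condition.** Lowering the order of the derivative by $\alpha$ shifts the phase of each Fourier mode by at most $\alpha\pi/2$. An increment of $F$ makes an angle of at most $\arccos(\mu/L)$ with the corresponding increment of $x$. The averaged inequality keeps its sign as long as
$$\frac{\alpha\pi}{2}+\arccos\frac\mu L\le\frac\pi2 ,$$
and equality gives our exponent.

**Handling nonlinear operators.** A nonlinear operator does not act on Fourier modes separately. We show that the real part of the relevant Fourier multiplier defines a positive combination of inner products of *increments*. Monotonicity and Lipschitz continuity apply directly to increments. The angle argument can therefore be carried out once, in a Hilbert space of whole trajectories.

## 4 A Fractional Energy Bound for Generalized Fictitious Play

Fix $T\ge1$ and $p\in\mathcal X$. Translate coordinates so that $p=0$.

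### 4.1 Interpolated Dynamics

**Trajectories.** Let $\tau_t=\log A_t$, so that $\tau_0=-\infty$. For $\tau\in\mathbb R$, define
$$v(\tau)=\begin{cases}v_t&\text{if }\tau_t\le\tau<\tau_{t+1}\text{ and }t<T,\\ 0&\text{if }\tau\ge\tau_T,\end{cases}\qquad\quad x(\tau)=\int_{-\infty}^{\tau}e^{s-\tau}v(s)\,ds .$$
Then $x(\tau)\in\mathcal X$ and $x'=v-x$ almost everywhere, so $x(\cdot)$ is $D$-Lipschitz. By (1), $x(\tau_t)=x_t$ for $1\le t\le T$. For $t<T$ and $\tau_t\le\tau<\tau_{t+1}$, the point $x(\tau)$ lies on the segment from $x_t$ to $x_{t+1}$. Hence
$$\|x(\tau)-x_t\|\le\gamma_tD. \tag{3}$$
After time $\tau_T$ we have $x(\tau)=e^{\tau_T-\tau}x_T$, and therefore
$$\int_{\tau_T}^\infty e^\tau\|x(\tau)\|^2\,d\tau=A_T\|x_T\|^2. \tag{4}$$

**Energy function.** Define
$$y(\tau)=F(x(\tau))-F(0),\qquad \psi(\tau)=\max_{w\in\mathcal X}\langle-F(x(\tau)),w\rangle .$$
Both functions are bounded and Lipschitz. Since $0\in\mathcal X$, we have $\psi\ge0$.

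**Definition 4.1.** A *kernel* is a convex $C^2$ function $k:(0,\infty)\to(0,\infty)$ that decreases to $0$ and satisfies:

- $\int_0^\infty e^{-u}k(u)\,du=1$;
- $k(u)$ and $uk'(u)$ are $O(u^{-\beta})$ as $u\to0$, for some $\beta<1$.

For a bounded Lipschitz function $f$ on $\mathbb R$, set
$$\mathcal Df(\tau)=\int_0^\infty\big(f(\tau)-e^{-u}f(\tau-u)\big)\,|k'(u)|\,du .$$
Finally, let
$$Q_k=\int_{\mathbb R}e^\tau\langle\mathcal Dy(\tau),v(\tau)\rangle\,d\tau .$$

These integrals converge absolutely, because $\int_0^\infty\min\{u,1\}|k'(u)|\,du<\infty$ and $v$ vanishes after $\tau_T$. Our main example is
$$k_\alpha(u)=\frac{u^{\alpha-1}}{\Gamma(\alpha)},\qquad 0<\alpha<1 .$$
For this kernel, $e^\tau\mathcal Df$ is the Marchaud derivative of order $1-\alpha$ of $e^\tau f$. We use no results from fractional calculus.

### 4.2 Energy Inequality and Angle Condition

The first lemma collects what the best responses give. It does not use monotonicity.

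**Lemma 4.2.** *For every kernel $k$,*
$$A_T\langle F(0),x_T\rangle+Q_k\le 2LD^2\sum_{t<T}a_t\int_0^{\gamma_t/2}k(u)\,du .$$

The second lemma collects what strong monotonicity gives. It does not use the best-response property.

**Lemma 4.3.** *Let $\mu>0$ and $\alpha=\frac2\pi\arcsin(\mu/L)$. Then*
$$Q_{k_\alpha}\ge\frac{\mu}{4\pi}\int_{\mathbb R}e^\tau\|x(\tau)\|^2\,d\tau .$$

Both lemmas are proved in Appendix B. Together they give the main theorem.

**Proof of Theorem 3.1.** Since $\Gamma(1+\alpha)>0.88$ for $\alpha\in(0,1)$,
$$2\int_0^{\gamma/2}k_\alpha(u)\,du=\frac{2^{1-\alpha}\gamma^\alpha}{\Gamma(1+\alpha)}\le3\gamma^\alpha .$$
Lemma 4.3 and (4) give $Q_{k_\alpha}\ge\frac{\mu}{4\pi}A_T\|x_T\|^2$. Substituting both bounds into Lemma 4.2, dividing by $A_T$ and undoing the translation proves (2).

Maximizing over $p$ bounds the gap. Taking $p=x^*$ bounds the distance, since $\langle F(x^*),x_T-x^*\rangle\ge0$. For $\gamma_t=1/(t+1)$, the sum in (2) is $T^{-1}\sum_{t=1}^Tt^{-\alpha}\le T^{-\alpha}/(1-\alpha)$. For $\gamma_t=2/(t+2)$, we have $a_t\gamma_t^\alpha\le2T^{1-\alpha}$ and $A_T\ge T^2/2$, so the sum is at most $4T^{-\alpha}$. ∎

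## 5 Discussion and Conclusion

Strong monotonicity alone gives fictitious play a polynomial rate that is independent of the dimension and of the shape of the feasible set. Its exponent is exactly $\frac2\pi\arcsin(\mu/L)$, and no reweighting of past responses improves it. On a fixed polytope this slow behavior is transient, and the iterates eventually approach the solution at rate $1/T$.

**Limitations.** Theorems 3.1 and 3.2 match in $T$, but their constants differ by factors that depend on $L/\mu$. The constant in Theorem 3.4 comes from a compactness argument and is not explicit. Theorem 3.2 shows that it must depend on the polytope, and we do not know its correct growth with the dimension. All results concern exact operator evaluations and Euclidean geometry.

## References

- J. Abernethy, K. A. Lai and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. *SODA*, 2021.
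- J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
- F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- Z. Chen and E. Mazumdar. Last-iterate convergence for generalized Frank–Wolfe in monotone variational inequalities. *NeurIPS*, 2024.
- C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.
- K.-H. Giang-Tran, S. Shafiee and N. Ho-Nguyen. Projection-free algorithms for minimax problems. arXiv:2603.29870, 2026.
- G. Gidel, T. Jebara and S. Lacoste-Julien. Frank–Wolfe algorithms for saddle point problems. *AISTATS*, 2017.
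- J. H. Hammond. *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*. PhD thesis, MIT, 1984.
- J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *J. Economic Theory*, 2009.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B*, 2006.
- M. Hough. Asymptotic convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv preprint.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- A. Juditsky and A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Math. Programming*, 2016.
- J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism without regularization: constant regret in zero-sum games. *NeurIPS*, 2025.
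- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Z.-M. Ma and M. Röckner. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.
- J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 1951.
- H. N. Shapiro. Note on a computation method in the theory of games. *Comm. Pure Appl. Math.*, 1958.
- R. J. Williams. An invariance principle for semimartingale reflecting Brownian motions in an orthant. *Queueing Systems*, 1998.
- E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## A Details on Gap Functions

**Proof of Proposition 2.1.** Fix $p\in\mathcal X$, and write $r=\|p-x^*\|$ and $s=\|x-x^*\|$. Strong monotonicity and the definition of $x^*$ give $\langle F(p),x^*-p\rangle\le-\mu r^2$. Hence
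$$\langle F(p),x-p\rangle\le\langle F(x^*),x-x^*\rangle+Lrs-\mu r^2\le\langle F(x^*),x-x^*\rangle+\frac{L^2s^2}{4\mu}.$$

In a zero-sum game, let $\phi(x)=f(x^1,p^2)-f(p^1,x^2)$. Its gradient is $L$-Lipschitz, and $\|\nabla\phi(x^*)-F(x^*)\|\le Lr$. The payoff $f$ is $\mu$-strongly convex in its first block and $\mu$-strongly concave in its second, so $\phi(x^*)\le-\mu r^2/2$. Therefore
$$\phi(x)\le-\frac\mu2r^2+\langle F(x^*),x-x^*\rangle+Lrs+\frac L2s^2\le\langle F(x^*),x-x^*\rangle+\frac{L^2}{\mu}s^2 .$$
Maximizing over $p$ proves both claims. ∎

## B Proofs for the Dimension-Free Upper Bounds

We keep the notation of Section 4. For $\mathrm{Re}\,\zeta>0$, let $\tilde k(\zeta)=\int_0^\infty e^{-\zeta u}k(u)\,du$. Since $k(s)=\int_s^\infty|k'(u)|\,du$, Fubini's theorem gives
$$\int_0^\infty(1-e^{-\zeta u})|k'(u)|\,du=\zeta\tilde k(\zeta),\qquad \int_0^\infty\min\{\gamma,2u\}\,|k'(u)|\,du=2\int_0^{\gamma/2}k(u)\,du. \tag{5}$$
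At $\zeta=1$, the first integral equals $1$.

### B.1 Energy Inequality: Proof of Lemma 4.2

Fix $t<T$ and $\tau$ with $\tau_t\le\tau<\tau_{t+1}$. Let $w$ attain the maximum in $\psi(\tau)$. Since $\langle F(x_t),v_t-w\rangle\le0$, inequality (3) gives
$$\psi(\tau)+\langle y(\tau)+F(0),v_t\rangle=\langle F(x(\tau)),v_t-w\rangle\le LD^2\gamma_t. \tag{6}$$

Next, for $u>0$, consider
$$\Delta=\psi(\tau)-\psi(\tau-u)+\langle y(\tau)-y(\tau-u),v_t\rangle .$$
We bound $\Delta$ in two ways.

- Using $v_t$ as a candidate in the maximum that defines $\psi(\tau-u)$ shows that $\Delta$ is at most the left side of (6).
- Using $w$ as the candidate gives $\Delta\le\langle y(\tau)-y(\tau-u),v_t-w\rangle\le LD^2u$.

Thus $\Delta\le LD^2\min\{\gamma_t,u\}$. Add $e^{-u}$ times this inequality to $1-e^{-u}$ times (6). Since $(1-e^{-u})\gamma_t\le u$, we obtain
$$\psi(\tau)-e^{-u}\psi(\tau-u)+\langle y(\tau)-e^{-u}y(\tau-u),v_t\rangle+(1-e^{-u})\langle F(0),v_t\rangle\le LD^2\min\{\gamma_t,2u\}.$$
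Integrating against $|k'(u)|\,du$ and applying (5) gives
$$\mathcal D\psi(\tau)+\langle\mathcal Dy(\tau),v(\tau)\rangle+\langle F(0),v(\tau)\rangle\le2LD^2\int_0^{\gamma_t/2}k(u)\,du .$$

Multiply by $e^\tau$ and integrate over $\tau<\tau_T$. On the right side, interval $t$ receives weight $a_t$. On the left side, the second term becomes $Q_k$, and the third becomes $A_T\langle F(0),x_T\rangle$ by (1). The first term telescopes:
$$\int_{-\infty}^{\tau_T}e^\tau\mathcal D\psi(\tau)\,d\tau=\int_0^\infty|k'(u)|\int_{\tau_T-u}^{\tau_T}e^\tau\psi(\tau)\,d\tau\,du\ \ge0 .$$
The exchange of integrals is valid because $|\psi(\tau)-e^{-u}\psi(\tau-u)|=O(\min\{u,1\})$ uniformly in $\tau$. Dropping this nonnegative term proves the lemma. ∎

### B.2 An Inner Product on Trajectories

Let $X(\tau)=e^{\tau/2}x(\tau)$ and $Y(\tau)=e^{\tau/2}y(\tau)$. The functions $x$ and $y$ and their derivatives are bounded, and they are $O(e^{-\tau})$ as $\tau\to\infty$. Hence $X$, $Y$ and their derivatives are square integrable.

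Write $\hat X(\omega)=(2\pi)^{-1/2}\int e^{-i\omega\tau}X(\tau)\,d\tau$, and define $\hat Y$ in the same way. Let $\langle\cdot,\cdot\rangle_{\mathbb C}$ be the Hermitian product, linear in its first argument. From now on,
$$\zeta=\tfrac12+i\omega,\qquad\text{so that}\qquad\bar\zeta=1-\zeta .$$
Define
$$R(\omega)=|\zeta|^2\,\mathrm{Re}\,\tilde k(\zeta),\qquad [U,W]=\mathrm{Re}\int_{\mathbb R} R(\omega)\langle U(\omega),W(\omega)\rangle_{\mathbb C}\,d\omega .$$

**Lemma B.1.** *For every kernel $k$, the following hold.*

1. $Q_k=\mathrm{Re}\int_{\mathbb R}|\zeta|^2\,\tilde k(\zeta)\,\langle\hat Y,\hat X\rangle_{\mathbb C}\,d\omega$.
2. *$R>0$, so $[\cdot,\cdot]$ is a real inner product. Moreover,*
$$[\hat Y,\hat X]\ge\mu[\hat X,\hat X],\qquad[\hat Y,\hat Y]\le L^2[\hat X,\hat X]<\infty .$$

*Proof.* (1) The function $e^{\tau/2}v=X'+X/2$ has Fourier transform $\zeta\hat X$. The function
$$e^{\tau/2}\big(y(\tau)-e^{-u}y(\tau-u)\big)=Y(\tau)-e^{-u/2}Y(\tau-u)$$
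has transform $(1-e^{-\zeta u})\hat Y$. Apply Plancherel's theorem for each $u$, integrate against $|k'(u)|$, and use (5). Fubini's theorem applies because $|1-e^{-\zeta u}|\le4|\zeta|\min\{u,1\}$ and $\zeta\hat X,\zeta\hat Y\in L^2$.

(2) Fix $\omega$, and let
$$q(u)=|1-e^{-\zeta u}|^2=1+e^{-u}-2\,\mathrm{Re}\,e^{-\zeta u}.$$
Then $q(0)=q'(0)=0$. Since $\zeta-\zeta^2=|\zeta|^2$, we also have $q''+q'=2|\zeta|^2\,\mathrm{Re}\,e^{-\zeta u}$. Integration by parts gives
$$R(\omega)=\frac12\int_0^\infty k\,(q''+q')\,du=\int_0^\infty m(u)\,|1-e^{-\zeta u}|^2\,du,\qquad m=\frac{k''-k'}{2}\ge0 .$$
The boundary terms are $kq'$, $k'q$ and $kq$. They are $O(u^{1-\beta})$ at $0$. They vanish at infinity because $k,k'\to0$ while $q,q'$ stay bounded. As $m$ is not identically zero, $R>0$. Also $R\le\tilde k(1/2)|\zeta|^2$, so the brackets in the statement are finite.

The transform of $e^{\tau/2}(x(\tau+u)-x(\tau))$ is $(e^{-\bar\zeta u}-1)\hat X$, and likewise for $y$. By Plancherel's theorem,
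$$[\hat Y,\hat X]=\int_0^\infty m(u)\int_{\mathbb R}e^\tau\big\langle y(\tau+u)-y(\tau),\,x(\tau+u)-x(\tau)\big\rangle\,d\tau\,du .$$
The analogous formulas hold for $[\hat X,\hat X]$ and $[\hat Y,\hat Y]$. Both inequalities now follow by applying the definition of a $(\mu,L)$-operator to the points $x(\tau+u),x(\tau)\in\mathcal X$. ∎

### B.3 Angle Condition: Proof of Lemma 4.3

Write $\zeta=re^{i\theta}$, so that $|\theta|<\pi/2$ and $r\cos\theta=1/2$. Let $\varphi=\alpha\pi/2$, so that $\sin\varphi=\mu/L$. Since $\tilde k_\alpha(\zeta)=\zeta^{-\alpha}$,
$$R=r^{2-\alpha}\cos(\alpha\theta),\qquad|\zeta|^2\,\tilde k_\alpha(\zeta)=R\,\big(1-i\tan(\alpha\theta)\big).$$
Set $Z=i\tan(\alpha\theta)\hat X$. By Lemma B.1(1),
$$Q_{k_\alpha}=[\hat Y,\hat X]+[\hat Y,Z].$$
Also $[\hat X,Z]=0$, because $\langle\hat X,Z\rangle_{\mathbb C}$ is purely imaginary.

Let $N^2=[\hat X,\hat X]$. If $N=0$ there is nothing to prove. Otherwise, write $\hat Y=\lambda\hat X+W$ with $\lambda\in\mathbb R$ and $[W,\hat X]=0$. Lemma B.1(2) gives $\lambda\ge\mu$ and
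$$[W,W]\le(L^2-\mu^2)N^2=\frac{\mu^2N^2}{\tan^2\varphi}.$$
By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$Q_{k_\alpha}=\lambda N^2+[W,Z]\ge\mu N^2-\mu N\frac{\sqrt{[Z,Z]}}{\tan\varphi}\ge\frac\mu2\Big(N^2-\frac{[Z,Z]}{\tan^2\varphi}\Big).$$
With $\chi=\alpha|\theta|\in[0,\varphi)$, this reads
$$Q_{k_\alpha}\ge\frac\mu2\int_{\mathbb R} r^{2-\alpha}\cos\chi\,\Big(1-\frac{\tan^2\chi}{\tan^2\varphi}\Big)\|\hat X\|^2\,d\omega. \tag{7}$$

It remains to bound the multiplier in (7). By concavity of the sine on $[0,\varphi]$,
$$\cos\chi\,\Big(1-\frac{\tan^2\chi}{\tan^2\varphi}\Big)\ge\cos\chi\,\Big(1-\frac{\tan\chi}{\tan\varphi}\Big)=\frac{\sin(\varphi-\chi)}{\sin\varphi}\ge1-\frac{2|\theta|}{\pi}\ge\frac2\pi\cos\theta=\frac1{\pi r}.$$
Since $r\ge1/2$, the multiplier is at least $r^{1-\alpha}/\pi\ge1/(2\pi)$. Finally, $\int\|\hat X\|^2\,d\omega=\int e^\tau\|x(\tau)\|^2\,d\tau$. ∎

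### B.4 Monotone Operators: Upper Bound in Theorem 3.3

Use the kernel
$$k(u)=\frac{1}{C_T\,(u+1/T)},\qquad C_T=\int_0^\infty\frac{e^{-u}\,du}{u+1/T}\ge\frac{\log(T+1)}{e}.$$

We first bound $Q_k$ from below. The function $k(u)e^{-u/2}$ is positive and decreasing. For $\omega>0$, its integrals against $\sin(\omega u)$ over successive half-periods alternate in sign and decrease in size. Hence
$$|\mathrm{Im}\,\tilde k(\zeta)|\le\int_0^{\pi/\omega}k(u)\,\omega u\,du\le\frac{\pi}{C_T}.$$
By symmetry, this bound holds for all $\omega$.

The transform of $e^{\tau/2}y'$ is $(\zeta-1)\hat Y$, and likewise for $x$. Since $|\zeta-1|=|\zeta|$ and $\|y'\|\le L\|x'\|$ almost everywhere,
$$\|\zeta\hat Y\|_{L^2}\le L\|\zeta\hat X\|_{L^2},\qquad\|\zeta\hat X\|_{L^2}^2=\int_{\mathbb R} e^\tau\|v(\tau)\|^2\,d\tau\le D^2A_T .$$
Lemma B.1 with $\mu=0$ now gives
$$Q_k\ge[\hat Y,\hat X]-\frac{\pi}{C_T}\|\zeta\hat Y\|_{L^2}\|\zeta\hat X\|_{L^2}\ge-\frac{\pi LD^2A_T}{C_T}.$$

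Here $a_t=1$ and $A_T=T$, so Lemma 4.2 yields
$$\langle F(0),x_T\rangle\le\frac{LD^2}{C_T}\Big(\pi+\frac2T\sum_{t=1}^T\log\Big(1+\frac{T}{2t}\Big)\Big)\le\frac{LD^2}{C_T}\Big(\pi+2+2\log\tfrac32\Big)\le\frac{17LD^2}{\log(T+1)}.$$
The middle step uses $1+T/(2t)\le3T/(2t)$ and $T^T/T!\le e^T$. The comparator that we translated to the origin was arbitrary, so this bounds $\mathrm{Gap}(x_T)$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Theorem 3.2

We construct unit vectors $w_0,\dots,w_T$ whose correlations decay like $|s-t|^{-\alpha}$, and which best responses can reveal only one at a time.

**The Gram matrix.** Let $\nu=\sqrt{L^2-\mu^2}$ and $\lambda=\mu/\nu=\tan(\alpha\pi/2)$. Expand
$$(1-z)^{\alpha-1}=\sum_{n\ge0}c_nz^n,\qquad c_n=\prod_{j=1}^n\Big(1-\frac\alpha j\Big).$$
Since $1-\alpha/j\ge(1-1/j)^\alpha$ for $j\ge2$, we have $c_n\ge(1-\alpha)n^{-\alpha}$ for $n\ge1$.

For $|z|<1$, the argument of $(1+i\lambda)(1-z)^{\alpha-1}$ has absolute value less than $\alpha\pi/2+(1-\alpha)\pi/2=\pi/2$. Thus
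$$g(z)=\mathrm{Re}\big[(1+i\lambda)(1-z)^{\alpha-1}\big]>0 .$$
Let $\rho=2^{-1/T}$. For $0\le s,t\le T$, define
$$G^0_{st}=\frac1{2\pi}\int_0^{2\pi}g(\rho e^{i\theta})\,e^{i(s-t)\theta}\,d\theta .$$
This Hermitian matrix is positive definite because $g>0$. Its diagonal entries are $1$, and for $s<t$,
$$G^0_{st}=\tfrac12(1+i\lambda)\rho^{t-s}c_{t-s}.$$

Choose $\varepsilon_1>\dots>\varepsilon_T>0$. Form $G$ from $G^0$ by adding $i\varepsilon_t$ to entry $(s,t)$ and $-i\varepsilon_t$ to entry $(t,s)$, for every $s<t$. If $\varepsilon_1$ is small enough, $G$ is still positive definite. So there are linearly independent unit vectors $w_0,\dots,w_T\in\mathbb C^{T+1}$ with $\langle w_s,w_t\rangle_{\mathbb C}=G_{st}$.

**The instance.** Identify $\mathbb C^{T+1}$ with $\mathbb R^{2T+2}$ using the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle_{\mathbb C}$. Set
$$\mathcal X=\mathrm{conv}\{0,w_0,\dots,w_T\},\qquad F(x)=(\mu+i\nu)x,\qquad x_0=w_0 .$$
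Then $F$ is a $(\mu,L)$-operator with solution $x^*=0$. For $s<t$,
$$\langle w_s,w_t\rangle=\tfrac12\rho^{t-s}c_{t-s}\ge\tfrac14(1-\alpha)(t-s)^{-\alpha}. \tag{8}$$
In particular, $\mathcal X$ has diameter at most $\sqrt2$. Since $\mu-\nu\lambda=0$, we also have, for $s<t$,
$$\langle F(w_s),w_t\rangle=\mathrm{Re}\big[(\mu+i\nu)G_{st}\big]=-\nu\varepsilon_t. \tag{9}$$

**One new vertex per round.** Let $\mathcal W_t=\mathrm{conv}\{w_0,\dots,w_t\}$, and take $q\in\mathcal W_t$ with $t<T$. By (9), $\langle F(q),w_r\rangle=-\nu\varepsilon_r$ for every $r>t$. So $w_{t+1}$ is a strictly better response to $q$ than the vertex $0$ and than every $w_r$ with $r>t+1$. Every best response to $q$ therefore lies in $\mathcal W_{t+1}$. By induction, every best-response method has $x_t\in\mathcal W_t$ for $t\le T$.

For $t\ge1$, (8) shows that all inner products among $w_0,\dots,w_t$ are at least $(1-\alpha)t^{-\alpha}/4$. Hence $\|x_t\|^2\ge(1-\alpha)t^{-\alpha}/4$. Taking $p=x_t/2\in\mathcal X$ gives $\mathrm{Gap}(x_t)\ge\mu\|x_t\|^2/4$. ∎

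**Remark C.1.** The same behavior occurs in the zero-sum game on $\mathcal X\times\mathcal X$ with payoff
$$f(x^1,x^2)=\tfrac\mu2\|x^1\|^2+\langle x^1,i\nu x^2\rangle-\tfrac\mu2\|x^2\|^2 .$$
Its operator $(\mu x^1+i\nu x^2,\ \mu x^2+i\nu x^1)$ is a $(\mu,L)$-operator. If both players start at $w_0$ and break ties in the same way, (GFP) stays on the diagonal and reproduces the iteration above.

### C.2 Lower Bound in Theorem 3.3

Let $T\ge8$ and $\alpha=1/\log T\le1/2$. Set $\mu=L\sin(\alpha\pi/2)\ge L\alpha$. The operator from Theorem 3.2 is in particular a $(0,L)$-operator, and $T^{-\alpha}=1/e$. With $D=\sqrt2$,
$$\mathrm{Gap}(x_T)\ge\frac{L}{32e\log T}\ge\frac{LD^2}{200\log T}.\qquad∎$$

## D Proofs for the Rate on Polytopes

### D.1 Bounded Paths Under Approximate Best Responses

Let $V\subset\mathbb R^d$ be finite, with $0\in\mathrm{conv}\,V$. Let $M$ be a matrix such that $\langle Mz,z\rangle\ge\mu\|z\|^2$ for all $z\in\mathrm{cone}\,V$, where $\mu>0$. Define the energy
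$$\Psi(z)=\max_{w\in V}\langle-Mz,w\rangle\ge0 .$$
An *$\varepsilon$-path* is a continuous map $z:[0,b]\to\mathbb R^d$ with finitely many linear pieces, such that each piece has a velocity $w\in V$ satisfying
$$\langle-Mz(s),w\rangle\ge\Psi(z(s))-\varepsilon$$
throughout that piece.

**Lemma D.1.** *There is a constant $C=C(V,M)$ such that every $\varepsilon$-path satisfies*
$$\max_s\|z(s)\|\le C\big(\|z(0)\|+\varepsilon\big).$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, let $\omega_0=\max_{w\in V}\|w\|>0$.

**Step 1: displacement is bounded by energy.** Let $H=\varepsilon+\max_s\Psi(z(s))$. While a velocity $w$ is in use, we have $|\langle Mz,w\rangle|\le H$.

By the conic form of Carathéodory's theorem, for any $U\subset V$, each $\Delta\in\mathrm{cone}\,U$ is a nonnegative combination of linearly independent elements of $U$. Since $V$ is finite, the coefficients sum to at most $\Lambda\|\Delta\|$, for a constant $\Lambda=\Lambda(V)$.

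We show by induction on $j$ that if at most $j$ distinct velocities are used on $[s,s']$, then
$$\|z(s')-z(s)\|\le C_jH .$$
We may take $C_0=0$. For the inductive step, let $U$ be the set of velocities used on $[s,s']$, and let $\Delta=z(s')-z(s)\in\mathrm{cone}\,U$.

Fix $w\in U$. At most $j-1$ velocities occur between $s$ and the first use of $w$. The same is true between the last use of $w$ and $s'$. By the inductive hypothesis, both $|\langle Mz(s),w\rangle|$ and $|\langle Mz(s'),w\rangle|$ are at most $(1+\|M\|\omega_0C_{j-1})H$. Hence
$$\langle M\Delta,w\rangle\le2(1+\|M\|\omega_0C_{j-1})H\qquad\text{for all }w\in U.$$
Expanding the second factor of $\langle M\Delta,\Delta\rangle$ in elements of $U$ gives
$$\mu\|\Delta\|^2\le\langle M\Delta,\Delta\rangle\le2\Lambda(1+\|M\|\omega_0C_{j-1})H\,\|\Delta\| .$$
This proves the claim with $C_j=2\Lambda(1+\|M\|\omega_0C_{j-1})/\mu$.

**Step 2: the energy stays below a threshold.** We claim that $\max_s\Psi(z(s))\le C'(\|z(0)\|+\varepsilon)$ for some $C'=C'(V,M)$.

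Suppose not, and take a sequence of paths that violate the claim for $C'=1,2,\dots$. Stop each path when its energy is maximal. Rescale space and time by a common factor so that this maximum is $1$. We obtain $\varepsilon_n$-paths $z_n$ on $[0,b_n]$ with
$$\|z_n(0)\|+\varepsilon_n\to0,\qquad\Psi(z_n(s))\le1=\Psi(z_n(b_n)).$$
By Step 1, these paths are uniformly bounded.

The functions $\Psi\circ z_n$ are $B$-Lipschitz with $B=\|M\|\omega_0^2$, and $\Psi(z_n(0))\to0$. So $b_n\ge h:=1/(2B)$ for large $n$. By the Arzelà–Ascoli theorem, a subsequence of the final segments $z_n(b_n-h+\cdot)$ converges uniformly on $[0,h]$ to a Lipschitz path $z$. This path satisfies
$$\tfrac12\le\Psi(z(s))\le1=\Psi(z(h)). \tag{10}$$

Fix $s\in(0,h)$ at which both $z$ and $\Psi\circ z$ are differentiable. Let $U\subset V$ be the set of maximizers in $\Psi(z(s))$. Every other element of $V$ is strictly suboptimal at $z(s)$. Hence there is a neighborhood of $s$ on which, for large $n$, the approximating segments use only velocities in $U$. It follows that $z'(s)\in\mathrm{conv}\,U$.

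For each $w\in U$, the nonnegative function $\Psi(z(\cdot))+\langle Mz(\cdot),w\rangle$ vanishes at $s$. Therefore $(\Psi\circ z)'(s)=-\langle Mz'(s),w\rangle$. Taking the convex combination that represents $z'(s)$ gives
$$(\Psi\circ z)'(s)=-\langle Mz'(s),z'(s)\rangle\le-\mu\|z'(s)\|^2 .$$
Moreover, $z'(s)\neq0$, because $\langle-Mz(s),z'(s)\rangle=\Psi(z(s))\ge1/2$. So the Lipschitz function $\Psi\circ z$ has a negative derivative almost everywhere. This gives $\Psi(z(0))>\Psi(z(h))$, contradicting (10).

Steps 1 and 2 together prove the lemma. ∎

### D.2 Proof of Theorem 3.4

Translate so that $x^*=0$, and write $F(x)=F(0)+Mx+o(\|x\|)$. Apply strong monotonicity to the points $sz$ and $0$, and let $s\downarrow0$. This gives $\langle Mz,z\rangle\ge\mu\|z\|^2$ for all $z\in\mathrm{cone}\,\mathcal X$.

Every vertex $w$ of $\mathcal X$ satisfies $\langle F(0),w\rangle\ge0$. Let $V$ be the set of vertices for which equality holds. Since $0$ is a convex combination of vertices, $0\in\mathrm{conv}\,V$. Let $C$ be the constant of Lemma D.1, and set $\delta=1/(2CD)$.

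For $\gamma_t=\ell/(t+\ell)$ and $t\ge1$,
$$A_t=\Theta(t^\ell),\qquad a_t=\frac{\ell A_t}{t},\qquad \frac{a_{t+1}}{a_t}=\frac{t+\ell}{t+1}\ge1 .$$
Since $\gamma_t\to0$ and $A_t\to\infty$, the right side of (2) tends to $0$. Thus $x_t\to0$. So there is a time $t_0\ge1$ such that, for all $t\ge t_0$:

- every vertex that minimizes $\langle F(x_t),\cdot\rangle$ belongs to $V$;
- $\|F(x_t)-F(0)-Mx_t\|\le\delta\|x_t\|$.

Let $z_t=A_tx_t$, so that $z_{t+1}=z_t+a_tv_t$. Fix $T>t_0$, and let $m=\max_{t_0\le t\le T}\|z_t\|$. For $t_0\le t<T$, every minimizing vertex $w$ and every $w'\in V$ satisfy
$$\langle Mz_t,w-w'\rangle\le A_t\langle F(x_t),w-w'\rangle+\delta D\|z_t\|\le\delta Dm .$$

The response $v_t$ is a convex combination of minimizing vertices. We can therefore join $z_t$ to $z_{t+1}$ by a polygonal path of duration $a_t$ whose velocities are those vertices. This path stays within distance $a_tD\le a_TD$ of $z_t$. Concatenating these paths from $t_0$ to $T$ gives an $\varepsilon$-path with
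$$\varepsilon=\delta Dm+\|M\|D^2a_T .$$
By Lemma D.1 and the choice of $\delta$,
$$m\le C\|z_{t_0}\|+\frac m2+C\|M\|D^2a_T .$$
Since $a_T\ge a_1=\ell\ge1$, we get $m=O(a_T)$. Therefore
$$\|x_T\|\le \frac{m}{A_T}=O\Big(\frac{a_T}{A_T}\Big)=O(1/T).$$

Finally, $\langle F(0),v_t\rangle=0$ for $t\ge t_0$, so
$$\langle F(0),x_T\rangle=\frac{\langle F(0),z_{t_0}\rangle}{A_T}=O(T^{-\ell}).$$
Proposition 2.1 now bounds both gaps by $O(T^{-\ell}+T^{-2})$. ∎
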